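\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathds{1}}
\newcommand{\rxi}{\tilde{\bm{\xi}}}
\newcommand{\rzeta}{\tilde{\bm{\zeta}}}
\def\texitem#1{\par\smallskip\noindent\hangindent 25pt
  \hbox to 25pt {\hss #1 ~}\ignorespaces}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{B.\arabic{fact}}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title{The price of correlations in submodular ambiguity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

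\begin{abstract}
When only the marginals of a random vector are known, the independent distribution is within a constant factor of the worst case for every nonnegative, nondecreasing, submodular cost. Distributionally robust optimization with such costs then reduces to stochastic optimization under one distribution. The submodular ambiguity sets of Natarajan, Padmanabhan and Ramachandra add lower bounds on dependence, which can rule out independence. We ask how well a single member of such a set can represent the worst case for all these costs at once, and we find three different growth rates in the number $N$ of random variables. For Bernoulli variables with equal marginals and arbitrary feasible lower bounds on correlations, the best factor that can be guaranteed is $\Theta(\log N)$. With unequal marginals it is $\Theta(\sqrt N)$. For nonnegative variables with any given continuous marginals and arbitrary lower bounds on Spearman rank correlations, it is $2^{\Theta(\sqrt{\log N})}$, which lies above every power of $\log N$ and below every power of $N$. In the first and third cases we give polynomial time samplers that do not depend on the cost and achieve these factors. The lower bounds are unconditional and apply to every rule for selecting one member of the ambiguity set.
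\end{abstract}

\section{Introduction}\label{sec1}
We study the distributionally robust optimization problem
\begin{equation}\label{dro}
\inf_{\bm x\in\mathcal X}\ \sup_{\PP\in\cP}\ \E_\PP\big[g(\bm x,\rxi)\big],
\end{equation}
in which $\bm x$ is a decision, $\rxi$ is a vector of $N$ random variables and the ambiguity set $\cP$ collects the distributions that agree with the available information. We assume that the cost is nonnegative, nondecreasing and submodular in the uncertainty. Such costs arise from economies of scale and from shared resources. Examples are a total loss capped at a limit, the sum of the $k$ largest losses, and the total value of the facilities affected by a random set of failures.

If $\cP$ fixes only the marginals, computing the inner supremum is NP-hard for this class of costs. Agrawal, Ding, Saberi and Ye \cite{adsy} showed that little is lost by avoiding the computation: the supremum is at most $e/(e-1)$ times the expected cost under independence. One distribution serves all the costs, and hence all the decisions. Problem \eqref{dro} can therefore be replaced by an ordinary stochastic program, whatever the structure of $\mathcal X$. They called the resulting loss the \emph{price of correlations}.

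Natarajan, Padmanabhan and Ramachandra \cite{npr} introduced submodular ambiguity sets in order to combine marginal and dependence information. Their main examples place lower bounds on pairwise dependence. When the marginals are fixed, this information has no effect on the worst case of a supermodular cost, which is comonotonic. It can have a large effect on a submodular cost, whose worst case favors negative dependence. The algorithms in \cite{npr} require the cost to be given as a maximum of polynomially many supermodular functions, so they do not cover general submodular costs. The independent distribution does not help either: it may lie outside the ambiguity set and overstate the worst case by a factor close to $N$. What should take its place? And how much must be lost when one distribution stands in for the whole set?

Our answers are as follows. Write $\kappa(\cP)$ for the smallest factor within which a single member of $\cP$ approximates the worst-case expectation of all the costs above.

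\texitem{(a)} \textit{Discrete uncertainty with equal marginals:} For Bernoulli variables with equal marginals and any feasible lower bounds on correlations, $\kappa(\cP)=O(\log N)$, and this order is attained. The upper bound extends to unequal marginals under a margin condition (Theorem \ref{thm:log}).

\texitem{(b)} \textit{Discrete uncertainty with general marginals:} Every nonempty submodular ambiguity set with fixed Bernoulli marginals has $\kappa(\cP)\le 2\sqrt N$. The order $\sqrt N$ is attained with pairwise constraints and two marginal probabilities that differ by a factor of two (Theorem \ref{thm:sqrt}).

\texitem{(c)} \textit{Continuous uncertainty:} For nonnegative variables with continuous marginals and any lower bounds on Spearman rank correlations, $\kappa(\cP)\le 2^{O(\sqrt{\log N})}$. For every choice of such marginals, some lower bounds force $\kappa(\cP)\ge 2^{\Omega(\sqrt{\log N})}$ (Theorems \ref{thm:upper} and \ref{thm:lower}). This is our main result.

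\texitem{(d)} \textit{Reduction to stochastic optimization:} In (a) and (c), the upper bounds come with polynomial time samplers that depend only on the ambiguity set. They reduce \eqref{dro} to a stochastic program at the stated loss, for an arbitrary decision set.

\smallskip
Section \ref{sec2} discusses earlier work, and Section \ref{sec3} defines the ambiguity sets and the price of correlations. Sections \ref{sec4} and \ref{sec5} treat discrete and continuous uncertainty, and Section \ref{sec6} concludes. The proofs are in Appendix A. The known results that they use are stated in Appendix B.

\subsection{Notations}
Vectors are bold and $[N]=\{1,\ldots,N\}$, where $N\ge2$. The uncertain data carry a tilde, and auxiliary random objects are denoted by capital letters. Coordinatewise minimum and maximum are written $\wedge$ and $\vee$. A function $g$ is submodular if $g(\bm a)+g(\bm b)\ge g(\bm a\wedge\bm b)+g(\bm a\vee\bm b)$ for all $\bm a,\bm b$. We identify a vector in $\{0,1\}^N$ with the set of its nonzero coordinates. A set \emph{separates} $i$ and $j$ if it contains exactly one of them. For a random variable $Z$ we write $\|Z\|_2=(\E Z^2)^{1/2}$. Running times count real arithmetic operations, square roots, draws of uniform random numbers and evaluations of the marginal quantile functions.

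\section{Correlation gaps in distributionally robust optimization}\label{sec2}
The bound $e/(e-1)$ for monotone submodular set functions is due to Calinescu, Chekuri, P\'al and Vondr\'ak \cite{ccpv}. Agrawal et al.\ \cite{adsy} extended it to other domains and cost classes and developed its consequences for \eqref{dro}. A recent line of work replaces independence by pairwise independence; see \cite{rn,ram}. There the worst case is still taken over all distributions with the given marginals, and the pairwise independent distribution may depend on the cost. In our problem the dependence information restricts the worst case, and the representative distribution is chosen before the cost is known. Distributions chosen without knowledge of the objective are also studied for unconstrained submodular maximization \cite{cuv}.

Exact results for lower bounds on dependence concern more special costs. Boros, Scozzari, Tardella and Veneziani \cite{boros} bound the probability of a union of events. The linear and semidefinite programs in \cite{npr} handle maxima of supermodular quadratic functions, and Burer, Natarajan and Willemsen \cite{bnw} study a related moment problem with bounded support. We are not aware of an earlier extension of the price of correlations to these ambiguity sets.

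Our methods come from metric geometry. With the marginals fixed, a lower bound on a correlation is an upper bound on the distance between two random variables. Controlling the maximum of a process under such increment conditions is the subject of chaining; see Talagrand \cite{tal}. We need to control every monotone submodular function of the process, and to attain the bound with a process that satisfies the same conditions. In the Bernoulli case we use the random trees of Fakcharoenphol, Rao and Talwar \cite{frt}. The closest precursor is the work of Bryant and Tupper \cite{bt}, who use these trees to approximate the Steiner tree lengths of all subsets by one measure on cuts. Our logarithmic lower bound adapts the expander argument of Linial, London and Rabinovich \cite{llr}. In the continuous case we use ball growing \cite{awerbuch} to find hierarchically separated subsets, as in metric Ramsey theory \cite{blmn}, and we sample from them by the rounding of Garg, Konjevod and Ravi \cite{gkr}. A loss proportional to the depth of the tree is familiar from that work and from polymatroid Steiner problems \cite{cz}. The new ingredients in the continuous case are a decomposition of tail events according to the distances at which the ranks change, and a construction showing that exponentially many such patterns can be mutually incompatible.

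\section{Modeling the worst case with a single distribution}\label{sec3}
Let $\cG$ be the class of nonnegative, nondecreasing, submodular Borel functions on $\{0,1\}^N$ or on $\R^N_+$, according to the context. For an ambiguity set $\cP$ put
\[
\rho^*(g):=\sup_{\PP\in\cP}\E_\PP[g(\rxi)].
\]
We define the \emph{price of correlations} of $\cP$ by
\begin{equation}\label{kappa}
\kappa(\cP):=\inf\big\{\kappa\ge1 \ \big|\ \exists\,\QQ\in\cP \text{ such that } \rho^*(g)\le\kappa\,\E_\QQ[g(\rxi)],\ \forall g\in\cG\big\}.
\end{equation}
For computation a slightly weaker object is enough. We call a random vector $\rzeta$ a \emph{$\kappa$-surrogate} for $\cP$ if
\begin{equation}\label{surrogate}
\E[g(\rzeta)]\le\rho^*(g)\le\kappa\,\E[g(\rzeta)],\qquad\forall g\in\cG .
\end{equation}
Suppose that $g(\bm x,\cdot)\in\cG$ for every $\bm x\in\mathcal X$ and that $\hat{\bm x}$ minimizes $\E[g(\bm x,\rzeta)]$ within a factor $\beta$. Then for every $\bm x\in\mathcal X$,
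\begin{equation}\label{reduction}
\rho^*(g(\hat{\bm x},\cdot))\le\kappa\,\E[g(\hat{\bm x},\rzeta)]\le\kappa\beta\,\E[g(\bm x,\rzeta)]\le\kappa\beta\,\rho^*(g(\bm x,\cdot)).
\end{equation}
Thus $\hat{\bm x}$ solves \eqref{dro} within the factor $\kappa\beta$. Each surrogate that we construct becomes a member of $\cP$ after some of its coordinates are increased.

Following \cite{npr}, a \emph{submodular ambiguity set} consists of the distributions on a product set that satisfy finitely many constraints $\E_\PP[f_l(\rxi)]\le\gamma_l$ with submodular $f_l$. We always fix the marginals as well. Two examples are central.

\begin{example}[Bernoulli variables with lower bounds on correlations]
Example 1 of \cite{npr} is the set
\begin{equation}\label{ber}
\cP_{\rm ber}:=\big\{\PP\text{ on }\{0,1\}^N \ \big|\ \PP(\tilde\xi_i=1)=p_i,\ \forall i,\quad \PP(\tilde\xi_i=\tilde\xi_j=1)\ge p_{i,j},\ \forall i<j\big\}.
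\end{equation}
It is nonempty exactly when $p_{i,j}\le\min(p_i,p_j)$ for all pairs. The choice $p_{i,j}=0$ leaves a pair unconstrained. If all $p_i$ and $p_{i,j}$ equal $p$, then $\rho^*(\max_i\xi_i)=p$, while independence gives nearly $Np$ for small $p$.
\end{example}

\begin{example}[Continuous variables with lower bounds on rank correlations]
Let $F_1,\ldots,F_N$ be continuous distribution functions of nonnegative random variables, and let $r_{i,j}\in[-1,1]$. Define
\begin{equation}\label{rank}
\cP_{\rm rank}:=\big\{\PP\text{ on }\R_+^N \ \big|\ \tilde\xi_i\sim F_i,\ \forall i,\quad \mathrm{Corr}_\PP\big(F_i(\tilde\xi_i),F_j(\tilde\xi_j)\big)\ge r_{i,j},\ \forall i<j\big\}.
\end{equation}
The correlation in \eqref{rank} is Spearman's coefficient. The \emph{tail ranks} $W_i=1-F_i(\tilde\xi_i)$ are uniform on $[0,1]$, and the constraints can be written as
\begin{equation}\label{increments}
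\E(W_i-W_j)^2\le(1-r_{i,j})/6 .
\end{equation}
These are bivariate submodular constraints. The set always contains the comonotonic distribution. If each $F_i$ is uniform on an interval, the coefficient is the ordinary correlation, as in one of the project network models of \cite{npr}.
\end{example}

\section{Discrete uncertainty}\label{sec4}
\subsection{A logarithmic price with equal marginals or a margin}
We first consider \eqref{ber} under the following condition.\\[2pt]
\texttt{Assumption (A1):} There is $\eta\in(0,1]$ such that, for all $i<j$,
\[
p_{i,j}\le\min(p_i,p_j)-\eta\min\big(p_i,\,p_j,\,|p_i-p_j|\big).
\]
With equal marginals, (A1) holds with $\eta=1$ whenever the set is nonempty. In general it keeps a bound away from its largest feasible value when the two marginals differ.

\begin{theorem}\label{thm:log}
There are absolute constants $C,c>0$ with the following properties.
\texitem{(i)} Under (A1), $\kappa(\cP_{\rm ber})\le C\eta^{-1}\log N$, and a surrogate with this factor can be sampled in polynomial time.
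\texitem{(ii)} For every sufficiently large $N$, there is a nonempty set $\cP_{\rm ber}$ with equal marginals for which $\kappa(\cP_{\rm ber})\ge c\log N$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

Two comments on the theorem follow.
\texitem{(a)} The distribution in (i) is built from common shocks. The variables are placed on a random tree in which strongly correlated variables tend to be close. Each edge receives a shock independently, and a shock switches on all the variables below that edge. Independence is thus imposed on the shocks rather than on the variables.
\texitem{(b)} In (ii), each variable is constrained with at most three others. The proof uses only costs of the form $\max_{i\in A}\xi_i$.

\subsection{A square root price with general marginals}
Assumption (A1) cannot be dropped. Without it, the constraints can say that one event implies another without the converse being true, and the price becomes polynomial.

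\begin{theorem}\label{thm:sqrt}
Every nonempty submodular ambiguity set $\cP$ on $\{0,1\}^N$ with fixed marginals satisfies $\kappa(\cP)\le2\sqrt N$. There is an absolute constant $c>0$ such that, for every sufficiently large $N$, some nonempty set $\cP_{\rm ber}$ with $\max_ip_i=2\min_ip_i$ satisfies $\kappa(\cP_{\rm ber})\ge c\sqrt N$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

The upper bound allows constraints on any number of variables, so pairwise constraints already give the worst possible order. It is proved by a minimax argument, and we do not claim an efficient sampler in this case.

\section{Continuous uncertainty}\label{sec5}
\subsection{A subpolynomial price for rank correlations}
A bound on a rank correlation gives a single budget for each pair of variables. That budget can be spent in any part of the tail, and on differences in rank of any size. Different costs call for different uses of it. The next theorem shows that one distribution can still serve them all at a loss of $N^{o(1)}$.

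\begin{theorem}\label{thm:upper}
Let $h=\max\{7,\lceil\sqrt{\log_2N}\rceil\}$. For all continuous marginals on $\R_+$ and all $r_{i,j}\in[-1,1]$,
\[
\kappa(\cP_{\rm rank})\le2^{19h}=2^{O(\sqrt{\log N})}.
\]
A surrogate with this factor can be sampled in expected time polynomial in $N$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

We comment on the statement and the proof.
\texitem{(a)} The copula that we construct depends only on the numbers $r_{i,j}$. The factor depends neither on the marginals nor on how close the $r_{i,j}$ are to one. We have not optimized the constant in the exponent, and the result should be read as an asymptotic one.
\texitem{(b)} The proof starts at a variable with a small tail rank and moves to more and more distant variables. It records the distance scales at which the rank rises by successive factors of a base $B$. We call this record a \emph{profile}. Only $O(\log N/\log B)$ ranks and scales matter at a time, and a profile is a monotone sequence, so there are $2^{O(\log N/\log B)}$ profiles. Each profile is represented by one branching process, at a loss of $B^{O(1)}$. The two losses balance when $\log B$ is of order $\sqrt{\log N}$.
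\texitem{(c)} If $r_{i,j}\le\bar r$ for all pairs, where $0\le\bar r<1$, then the mixture of the comonotonic and independent distributions with weights $\bar r$ and $1-\bar r$ is feasible. It gives $\kappa(\cP_{\rm rank})\le2/(1-\bar r)$ by Fact \ref{f:gap}. The difficulty therefore comes from the strongly correlated pairs.

\subsection{A matching lower bound}
One might expect a better argument to avoid enumerating the profiles and give a polylogarithmic bound, as in Theorem \ref{thm:log}. This is impossible.

\begin{theorem}\label{thm:lower}
Let $h\ge1$ be an integer and let $N\ge2^{36h^2+1}$. There are numbers $r_{i,j}\in[-1,1]$, equal to $-1$ outside the edges of a tree, such that for all continuous marginals on $\R_+$,
\[
\kappa(\cP_{\rm rank})\ge\frac{2^h}{8(4h+1)}.
\]
Consequently, the supremum of $\kappa(\cP_{\rm rank})$ over the numbers $r_{i,j}$ is $2^{\Theta(\sqrt{\log N})}$.
\end{theorem}
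\begin{proof}See Appendix A.\end{proof}

\texitem{(a)} The costs in the proof are indicators of the event that some variable in a given group exceeds a high quantile. Any one model that satisfies the constraints, whether a Gaussian copula, a vine or a maximum entropy distribution, understates the worst-case probability of some such event by the stated factor.
\texitem{(b)} The tree has $h$ blocks of layers, and in each block the rank can fall in one of two ways. Each of the $2^h$ combinations is needed by some group. They all compete for the same marginal probability at the leaves.

\section{Conclusion}\label{sec6}
Dependence information narrows an ambiguity set, but it can make the set harder to represent by one distribution. For nonnegative, nondecreasing, submodular costs, the constant price of the marginal model becomes, in the worst case, $\Theta(\log N)$ for equal Bernoulli marginals, $\Theta(\sqrt N)$ for general Bernoulli marginals and $2^{\Theta(\sqrt{\log N})}$ for rank correlations. Our lower bounds concern distributions chosen without knowledge of the cost. The best approximation ratio of a polynomial time algorithm that is given the cost is not determined here. Nor is the constant in the exponent for rank correlations. It would also be useful to know the price for ordinary correlations with other common marginals, such as the exponential distribution.

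\section*{Appendix}
\subsection*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
In the upper bounds we may subtract $g(\bm0)$ from the cost, since all the factors are at least one. We therefore assume $g(\bm 0)=0$. In the lower bounds, an instance with fewer than $N$ variables is padded with unconstrained variables that the costs ignore.

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:log}}\\
\textit{Step (1): The shock model.}
Put $d_{i,j}=p_i+p_j-2p_{i,j}$, so that $d_{i,j}\ge|p_i-p_j|$. Given the marginals, the constraints in \eqref{ber} say that $\PP(\tilde\xi_i\ne\tilde\xi_j)\le d_{i,j}$. Add a variable $\tilde\xi_0=0$ and put $d_{0,i}=p_i$. Let $d$ be the shortest path pseudometric on $\{0,\ldots,N\}$ for these lengths. Every $\PP\in\cP_{\rm ber}$ satisfies $\PP(\tilde\xi_i\ne\tilde\xi_j)\le d(i,j)$.

Draw a tree for $d$ from Fact \ref{f:frt}, with stretch $\alpha=O(\log N)$, $\alpha\ge1$, and root it at $0$. For $v\ne0$, let $\ell_v$ be the length of the edge above $v$, and let $D_v$ consist of $v$ and its descendants. Mark each $v$ independently with probability $\min(1,\ell_v)$. Let $T$ be the union of the sets $D_v$ over the marked vertices. The set $T$ separates two vertices only if an edge on the path between them is marked. Averaging over the tree gives
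\begin{equation}\label{sepT}
\Pr(T\text{ separates }i,j)\le\alpha d_{i,j},\qquad\Pr(i\in T)\le\alpha p_i.
\end{equation}

Fix the tree and $\PP\in\cP_{\rm ber}$. Let $A$ be the set of vertices at which $\rxi$ differs from its value at the parent. Then $\PP(v\in A)\le\min(1,\ell_v)$, and $\{i:\tilde\xi_i=1\}\subseteq\bigcup_{v\in A}D_v$. The function $A\mapsto g(\bigcup_{v\in A}D_v)$ is monotone and submodular. Fact \ref{f:gap} and monotonicity give $\E_\PP[g(\rxi)]\le2\,\E[g(T)\mid\text{tree}]$. Hence
\begin{equation}\label{valT}
\rho^*(g)\le2\,\E[g(T)].
\end{equation}

\noindent\textit{Step (2): Restoring feasibility.}
Let $T'$ equal $T$ with probability $1/(2\alpha)$ and be empty otherwise. Put $m_i=\Pr(i\in T')$. By \eqref{sepT}, $m_i\le p_i/2$, and $T'$ separates $i,j$ with probability at most $d_{i,j}/2$. In particular $|m_i-m_j|\le d_{i,j}/2$. Put $b_i=1-(1-p_i)/(1-m_i)\in[0,1]$. Since $m_i,m_j\le1/2$,
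\[
|b_i-b_j|\le2|p_i-p_j|+4|m_i-m_j|\le4d_{i,j}.
\]
Take an independent uniform $U$ on $[0,1]$, and let $\QQ_0$ be the law of $T'\cup\{i:U\le b_i\}$. It has marginals $p_i$ and separates $i,j$ with probability at most $9d_{i,j}/2$. Define
\[
\QQ=\tfrac{\eta}{7}\,\QQ_0+\big(1-\tfrac{\eta}{7}\big)\PP^c,
\]
where $\PP^c$ is the comonotonic distribution, that is, the law of $\{i:U\le p_i\}$.

We check the constraint for a pair $i,j$. Put $e=\min(p_i,p_j)-p_{i,j}$, so that $d_{i,j}=|p_i-p_j|+2e$. If $e\ge\eta\min(p_i,p_j)$, the comonotonic part alone gives probability at least $p_{i,j}$ to $\{\tilde\xi_i=\tilde\xi_j=1\}$. Otherwise (A1) gives $e\ge\eta|p_i-p_j|$, and so $2e\ge2\eta d_{i,j}/3$. In this case $\QQ$ separates the pair with probability at most $9\eta d_{i,j}/14+|p_i-p_j|\le d_{i,j}$. Thus $\QQ\in\cP_{\rm ber}$.

Let $\rzeta$ equal $T$ with probability $\eta/(14\alpha)$ and be zero otherwise. Then $\E[g(\rzeta)]\le\E_\QQ[g(\rxi)]\le\rho^*(g)$, and \eqref{valT} gives $\rho^*(g)\le(28\alpha/\eta)\,\E[g(\rzeta)]$. This proves (i).

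\medskip
\noindent\textit{Step (3): The lower bound.}
Take the cubic expander of Fact \ref{f:exp} on $n$ vertices, where $n\in\{N-1,N\}$ is even. Put $R=\lfloor\frac14\log_2n\rfloor$ and $p=1/(R+1)$. Set $p_i=p$ for all $i$. Set $p_{i,j}=p-p/R$ on edges and $p_{i,j}=0$ elsewhere. The constraints say that each edge is separated with probability at most $2p/R$.

Let $A$ consist of $R$ vertices at pairwise graph distances greater than $2R$, and let $g_A(\bm\xi)=\max_{i\in A}\xi_i$. Give probability $p/R$ to each ball with center in $A$ and radius in $\{0,\ldots,R-1\}$. These balls have total probability $Rp=1-p$. They contain $i$ with probability
\[
m_i=(p/R)\max\{0,\,R-\mathrm{dist}(i,A)\}\le p.
\]
With the remaining probability $p$, choose the set $\{i:pU\le p-m_i\}$. The marginals now equal $p$. Each edge is separated by at most one ball, and the last part separates it with probability $|m_i-m_j|\le p/R$. The distribution is therefore feasible, and $\rho^*(g_A)\ge Rp$.

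Choose $A$ at random by drawing $R$ independent uniform vertices and conditioning on the distance requirement. A ball of radius $2R$ has at most $3\cdot4^R\le3\sqrt n$ vertices, so the requirement has probability at least $1/2$ for large $n$. Each vertex then belongs to $A$ with probability at most $2R/n$. Let $S$ be the random set of vertices under any feasible $\QQ$. The expected number of edges leaving $S$ is at most $3np/R$. By Markov's inequality and expansion,
\[
\E_A\,\E_\QQ[g_A(\rxi)]\le\QQ(|S|>n/2)+\frac{2R}{n}\,\E_\QQ\big[|S|\one_{|S|\le n/2}\big]\le2p+\frac{6p}{c_0}.
\]
Hence $\kappa(\cP_{\rm ber})\ge R/(2+6/c_0)$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:sqrt}}\\
\textit{Step (1): The upper bound.}
Discard the variables with $p_i=0$. The set $\cP$ is compact and convex, and it contains the comonotonic distribution $\PP^c$ by Fact \ref{f:com}. By compactness, it suffices to find $\QQ\in\cP$ with $\E_{\PP_t}[g_t]\le2\sqrt N\,\E_\QQ[g_t]$ for a given finite list of pairs $(g_t,\PP_t)\in\cG\times\cP$. By the minimax theorem, it suffices to satisfy each nonnegative combination of these inequalities. Absorbing the weights into the $g_t$, we must show that
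\[
\sum_t\E_{\PP_t}[g_t]\le2\sqrt N\,\gamma,\qquad\text{where } f=\sum_tg_t\text{ and }\gamma=\max_{\QQ\in\cP}\E_\QQ[f].
\]
If $\gamma=0$, then $f(\{i\})=0$ for all $i$, so $f=0$. Assume $\gamma>0$. Let $L$ be the set of $i$ with $p_if(\{i\})\le\gamma/\sqrt N$, and write $S$ for the random set. Subadditivity gives
\[
\sum_t\E_{\PP_t}[g_t(S\cap L)]\le\sum_{i\in L}p_if(\{i\})\le\sqrt N\,\gamma.
\]
Put $z(S)=\min\{p_i:i\in S\setminus L\}$, with $\min\emptyset=\infty$. If $z(S)\le x$, then $f(S)>\gamma/(x\sqrt N)$. Markov's inequality therefore gives $\PP_t(z(S)\le x)\le x\sqrt N$ for all $x>0$. The function $\varphi_t(x)=g_t(\{i:p_i\ge x\})$ is nonincreasing and vanishes for $x>1$. Integrating over its superlevel sets,
\[
\E_{\PP_t}[g_t(S\setminus L)]\le\E_{\PP_t}[\varphi_t(z(S))]\le\sqrt N\int_0^1\varphi_t(x)\,dx=\sqrt N\,\E_{\PP^c}[g_t].
\]
The sum over $t$ is at most $\sqrt N\gamma$. Adding the two estimates proves the bound.

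\medskip
\noindent\textit{Step (2): The lower bound.}
Let $r$ be the largest prime with $2r^2\le N$. Use one variable for each of the $r^2$ points of the plane $\mathbb F_r^2$, with marginal $1/r$, and one for each of the $r^2$ nonvertical lines, with marginal $1/(2r)$. Set $p_{i,j}=1/(2r)$ when a point lies on a line, and $p_{i,j}=0$ otherwise. The constraints say that if a line is on, then all its points are on.

For a slope $a$, let $g_a$ indicate that some line of slope $a$ is on. For each of the $r$ lines of this slope, give probability $1/(2r)$ to the outcome in which exactly that line and its points are on. Give probability $1/(2r)$ to the outcome in which all points and all lines of other slopes are on. With the remaining probability nothing is on. This distribution is feasible, so $\rho^*(g_a)\ge1/2$.

Any $k\le r$ distinct lines cover at least $kr-\binom k2\ge kr/2$ points. Under a feasible $\QQ$ the expected number of points that are on is $r$. Hence $\sum_a\E_\QQ[g_a]\le2$, and some slope has $\E_\QQ[g_a]\le2/r$. Thus $\kappa(\cP_{\rm ber})\ge r/4$, and $r=\Omega(\sqrt N)$ by Bertrand's postulate. \qed

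\bigskip
\noindent\textbf{Two lemmas for continuous uncertainty}\\
The first lemma turns a measure that roughly respects the marginals into a copula.

\begin{lemma}\label{l:complete}
Let $\mu$ be a measure on a bounded subset of $(0,\infty)^N$, with coordinates $Y_1,\ldots,Y_N$. Suppose that its total mass is at most $M$ and that $\mu(Y_i\le t)\le Mt$ for all $i$ and all $t>0$. Then there are random vectors $\bm W\le\bm V$ such that each $W_i$ is uniform on $[0,1]$,
\[
\E(W_i-W_j)^2\le\frac1M\int(Y_i-Y_j)^2\,d\mu\quad\text{for all }i,j,\qquad\text{and}\qquad\E[G(\bm V)]\ge\frac1{8M}\int G\,d\mu
\]
for every nonnegative nonincreasing Borel function $G$.
\end{lemma}
\begin{proof}
Draw $\bm Y$ from the subprobability measure $\mu/(8M)$ and set $\bm V=Z\bm Y$, where $Z$ is independent and uniform on $[1/2,1]$. With the remaining probability, let all coordinates of $\bm V$ equal one uniform variable on $[1,3]$. The inequality for $G$ follows from $Z\le1$. So does
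\[
\E(V_i-V_j)^2\le\frac1{8M}\int(Y_i-Y_j)^2\,d\mu.
\]
The density of $V_i$ at $t>0$ is at most
\[
\frac1{8M}\int\one_{t\le Y_i\le2t}\,\frac2{Y_i}\,d\mu+\frac12\le\frac1{8M}\cdot\frac2t\cdot2Mt+\frac12=1.
\]
Its distribution function $\Phi_i$ is therefore $1$-Lipschitz, with $\Phi_i(0)=0$. Thus $W_i=\Phi_i(V_i)$ is uniform and $W_i\le V_i$. For a uniform $U$,
\begin{align*}
\|W_i-W_j\|_2&\le\|\Phi_i(V_i)-\Phi_i(V_j)\|_2+\|\Phi_i(V_j)-\Phi_j(V_j)\|_2\\
&\le\|V_i-V_j\|_2+\|\Phi_i(\Phi_j^{-1}(U))-\Phi_i(\Phi_i^{-1}(U))\|_2\\
&\le\|V_i-V_j\|_2+\|\Phi_j^{-1}(U)-\Phi_i^{-1}(U)\|_2\ \le\ 2\|V_i-V_j\|_2 .
\end{align*}
The last step is Fact \ref{f:com} for the function $(x-y)^2$. Squaring completes the proof.
\end{proof}

For the second lemma, take a rooted tree with levels $0,\ldots,D$, where the root has level $D$ and all leaves have level $0$. Each node $v$ carries a finite set $C_v$, which is partitioned by the sets of its children. Given $0<q_0\le\cdots\le q_D$, define the \emph{branching sample} $T$ as follows. Keep the root. Keep each level $s$ child of a kept node independently with probability $q_s/q_{s+1}$. Let $T$ be the union of the sets of the kept leaves. A node of level $s$ is kept with probability $q_s/q_D$.

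\begin{lemma}\label{l:branch}
Let $S$ be a random subset of the set at the root. Suppose that $\Pr(S\cap C_v\ne\emptyset)\le q_s$ for every $s$ and every node $v$ of level $s$. Then every monotone submodular set function $f$ with $f(\emptyset)=0$ satisfies
\[
\E[f(S)]\le(D+1)\,q_D\,\E[f(T)].
\]
\end{lemma}
\begin{proof}
Write $f(A\mid A')=f(A\cup A')-f(A')$. For each node $v$, let $T_v$ be a branching sample started at $v$. Take these samples independent of one another and of $S$. Let $R_v$ be the union of $T_w$ over the strict ancestors $w$ of $v$, and put $\psi_v=\E[f(T_v\mid R_v)]\ge0$.

Call $v$ \emph{hit} if $S\cap C_v\neq\emptyset$. Let $Z_s$ be the union of $T_v$ over the hit nodes of level at least $s$. Then $Z_{D+1}=\emptyset$ and $S\subseteq Z_0$. If $v$ is hit and has level $s$, then its ancestors are hit, so $R_v\subseteq Z_{s+1}$. By Fact \ref{f:sub} and independence,
\begin{equation}\label{hybrid}
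\E[f(Z_s)-f(Z_{s+1})]\le q_s\sum_{v\text{ of level }s}\psi_v .
\end{equation}

On the other hand, Fact \ref{f:sub} gives $f(T)\ge\sum_vf(T\cap C_v\mid T\setminus C_v)$, where $v$ ranges over level $s$. Condition on $v$ being kept. Then $T\cap C_v$ has the law of $T_v$ and is independent of $T\setminus C_v$. The latter has the law of $\bigcup_w(T_w\setminus C_{w'})$, where $w$ ranges over the strict ancestors of $v$ and $w'$ is the child of $w$ on the path to $v$. This union is contained in $R_v$. Hence $\E[f(T)]\ge(q_s/q_D)\sum_v\psi_v$. The right side of \eqref{hybrid} is thus at most $q_D\E[f(T)]$, and summing over $s$ proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}}\\
Put $B=2^h$ and $H=3h$. Since $h\ge7$, we have $N\le2^{h^2}=B^h$, $2h^2\le B$ and $4H+4\le B$.

Define $\Psi_i(w)=F_i^{-1}(1-w)$ for $0<w<1$ and $\Psi_i(w)=0$ for $w\ge1$. For $g\in\cG$ put
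\[
G(\bm w)=g(\Psi_1(w_1),\ldots,\Psi_N(w_N)).
\]
This function is nonnegative, nonincreasing and submodular. Let $d$ be the shortest path pseudometric on $[N]$ for the lengths $\sqrt{(1-r_{i,j})/6}$. By \eqref{increments} and the triangle inequality, the members of $\cP_{\rm rank}$ are the laws of $(\Psi_i(W_i))_{i\in[N]}$, where the $W_i$ are uniform and
\begin{equation}\label{lip}
\|W_i-W_j\|_2\le d(i,j),\qquad\forall i,j.
\end{equation}
We construct a measure $\mu$ from $d$ alone, verify the hypotheses of Lemma \ref{l:complete}, and then show that $\int G\,d\mu$ controls $\rho^*(g)$.

\medskip
\noindent\textit{Step (1): Cells.}
A \emph{threshold} is a number $u\in\{1,B^{-1},B^{-2},\ldots\}$. For a threshold $u$ define
\[
\sigma_s=u^{3/2}B^{s-h-2}\ \ (s\ge0),\qquad m_l=uB^l\ \ (l\in[h]),\qquad\tau_u=\sigma_0B^{-h},\qquad\lambda_u=\min(1,m_h).
\]
The dependence of $\sigma_s$ and $m_l$ on $u$ is suppressed. Let $d_u$ be the shortest path pseudometric obtained from $d$ after replacing every distance that is at most $\tau_u$ by zero. A simple path has fewer than $B^h$ edges, so
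\begin{equation}\label{contract}
d_u\le d\le d_u+\sigma_0 .
\end{equation}

We claim that $[N]$ can be partitioned in polynomial time into at most $B^4$ \emph{classes} with the following property. For each $s=0,\ldots,H$, every class is partitioned into \emph{level $s$ cells} of $d_u$-diameter at most $\sigma_{s+1}$, and distinct level $s$ cells of the class are at $d_u$-distance greater than $\sigma_s$.

To see this, consider a set of points and one value of $s$. Pick a point. Take the least integer $k\ge0$ for which the closed ball of radius $(k+1)\sigma_s$ around it contains at most twice as many remaining points as the closed ball of radius $k\sigma_s$. Then $k\le\log_2N\le h^2$. Make the inner ball a cell, remove the outer ball, and repeat. The cells have diameter at most $2h^2\sigma_s\le\sigma_{s+1}$, are more than $\sigma_s$ apart, and contain at least half of the points. Apply this procedure for $s=0,\ldots,H$ in turn, each time to the points that survived the previous round. The final survivors form a class, whose cells are the nonempty intersections with the cells already found. The class contains a fraction at least $2^{-H-1}$ of the starting points. Now repeat with the unassigned points. After $2^{H+1}h^2\le B^4$ repetitions, at most $Ne^{-h^2}<1$ points remain. This proves the claim.

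Within a class $X$ the partitions are nested, because a level $s$ cell is too small to meet two level $s+1$ cells. With $X$ itself as a root of level $H+1$, the cells form a tree. Choose a point of each cell as its \emph{center}.

\medskip
\noindent\textit{Step (2): The measure.}
A \emph{profile} is a sequence of integers $\pi=(s_1,\ldots,s_h)$ with $0\le s_1\le\cdots\le s_h\le H$. There are $\binom{H+h}{h}\le B^4$ profiles. For a threshold $u$, one of its classes $X$ and a profile $\pi$, put
\begin{equation}\label{aq}
a_l=\min\Big\{m_l,\ \frac{B^6\sigma_{s_l}^2}{m_l^2}\Big\},\qquad q_s=\min\big(\{\lambda_u\}\cup\{a_l:s_l\ge s\}\big)\quad(0\le s\le H+1).
\end{equation}
The $q_s$ are positive and nondecreasing, and $q_{H+1}=\lambda_u$. Let $T$ be the branching sample on the tree of $X$ with these parameters. For every $i\in[N]$, including those outside $X$, define
\begin{equation}\label{ramp}
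Y_i=\frac uB+\sum_{l=1}^hm_l\min\Big\{1,\ \frac{2\,d_u(i,T)}{\sigma_{s_l}}\Big\},
\end{equation}
where $d_u(i,\emptyset)=\infty$. Let $\mu_{u,X,\pi}$ be $\lambda_u$ times the law of $\bm Y$. Let $\nu_u$ be the measure of mass $u$ concentrated at $(u/B,\ldots,u/B)$. Set
\[
\mu=\sum_u\Big(\nu_u+\sum_{X,\pi}\mu_{u,X,\pi}\Big).
\]
For each $u$, the inner sum has at most $B^8$ terms.

\medskip
\noindent\textit{Step (3): Mass, marginals and increments.}
We show that, with $M=B^{17}$,
\begin{equation}\label{three}
\int d\mu\le M,\qquad\mu(Y_i\le t)\le Mt,\qquad\int(Y_i-Y_j)^2\,d\mu\le M\,d(i,j)^2 .
\end{equation}
The first bound follows from $\sum_u\lambda_u\le h+2$ and $\sum_uu\le2$.

An open $d_u$-ball of radius $\sigma_s/2$ meets at most one level $s$ cell of $X$. That cell is kept with probability $q_s/\lambda_u$. Since $q_{s_l}\le a_l$,
\begin{equation}\label{near}
\lambda_u\Pr\big(d_u(i,T)<\sigma_{s_l}/2\big)\le a_l,\qquad\forall i\in[N],\ \forall l\in[h].
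\end{equation}

Consider $\mu_{u,X,\pi}(Y_i\le t)$. It is zero if $t<u/B$. If $u/B\le t<m_h$, let $l$ be the least index with $m_l>t$, so that $m_l\le B^2t$. Then $Y_i\le t$ implies the event in \eqref{near}, and the measure is at most $a_l\le B^2t$. For a given $t$, at most $h+1$ thresholds fall in this case. If $m_h\le t$, the measure is at most $\lambda_u\le m_h$, and these bounds sum over $u$ to at most $2t$. The measures $\nu_u$ contribute at most $2Bt$. Thus
\[
\mu(Y_i\le t)\le B^8\big((h+1)B^2+2\big)t+2Bt\le Mt.
\]

For the increments, write $\delta=d(i,j)$. The $l$th summands of $Y_i$ and $Y_j$ in \eqref{ramp} differ by at most $2m_l\delta/\sigma_{s_l}$. They are equal unless the event in \eqref{near} holds for $i$ or for $j$. The integral of their squared difference is therefore at most
\[
2a_l\cdot\frac{4m_l^2\delta^2}{\sigma_{s_l}^2}\le8B^6\delta^2 .
\]
By the triangle inequality in $L^2$,
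\[
\int(Y_i-Y_j)^2\,d\mu_{u,X,\pi}\le8h^2B^6\delta^2\le B^8\delta^2 .
\]
This bound is needed for only a few thresholds. If $\delta\le\tau_u$, then $d_u(i,j)=0$ and the integral vanishes. The integral is also at most $\lambda_u(2m_h)^2\le4m_h^3$, and these bounds sum to at most $8\delta^2$ over the thresholds with $m_h^3\le\delta^2$. The remaining thresholds satisfy $\delta^2B^{-3h}<u^3<\delta^2B^{4h+4}$, and there are at most $(7h+4)/3+1\le3h$ of them. The measures $\nu_u$ contribute nothing. The total is at most $B^8(3hB^8+8)\delta^2\le M\delta^2$, which proves \eqref{three}.

\medskip
\noindent\textit{Step (4): Decomposing an arbitrary feasible distribution.}
Let $\bm W$ have uniform marginals and satisfy \eqref{lip}. Put $S_u=\{i:W_i\le u\}$. For $S\subseteq[N]$, let $g_u(S)$ be the value of $G$ at the vector that equals $u/B$ on $S$ and $1$ elsewhere. This is a monotone submodular set function with $g_u(\emptyset)=0$. Almost surely, each $W_i$ lies in $(u/B,u]$ for some threshold $u$, and only finitely many $S_u$ are nonempty. Monotonicity and subadditivity give
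\begin{equation}\label{layers}
G(\bm W)\le\sum_ug_u(S_u).
\end{equation}

Fix $u$. Let $c_s(i)$ be the center of the level $s$ cell that contains $i$ in its class. Let $\mathcal B$ be the event that $|W_i-W_{c_0(i)}|>u$ for some $i$. By \eqref{contract}, $d(i,c_0(i))\le2\sigma_1$. Hence \eqref{lip} and Markov's inequality give
\[
\Pr(\mathcal B)\le4N\sigma_1^2/u^2=4NuB^{-2h-2}\le u.
\]

Outside $\mathcal B$, we assign a profile to each $i\in S_u$. Put $w_s=W_{c_s(i)}$ for $0\le s\le H$, and $w_{H+1}=\infty$. For $l\in[h]$ define
\[
\theta_{l,s}=m_l\,\frac{H+1+s}{2H+2},\qquad s_l=\min\big\{s\in\{0,\ldots,H\}:w_{s+1}>\theta_{l,s+1}\big\}.
\]
Since $\theta_{l,s}$ increases with $l$, the sequence $(s_l)$ is nondecreasing, so it is a profile. We have $w_0\le2u\le\theta_{l,0}$. Together with the minimality of $s_l$, this gives $w_{s_l}\le\theta_{l,s_l}$. Therefore
\begin{equation}\label{jump}
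w_{s_l}\le m_l\qquad\text{and}\qquad w_{s_l+1}-w_{s_l}>\frac{m_l}{2H+2}.
\end{equation}

For a class $X$ and a fixed profile $\pi=(s_l)$, let $S_{u,X,\pi}$ be the set of points of $S_u\cap X$ that receive this profile. On $\mathcal B$, let it be empty. Suppose that it meets a given cell $C$ of level $s_l$. Then \eqref{jump} holds for the centers of $C$ and of its parent, which do not depend on the point at which $C$ is met. The first inequality in \eqref{jump} has probability at most $m_l$. If $s_l<H$, the two centers are at $d$-distance at most $2\sigma_{s_l+2}$, so the second inequality has probability at most
\[
\frac{(4H+4)^2B^4\sigma_{s_l}^2}{m_l^2}\le\frac{B^6\sigma_{s_l}^2}{m_l^2}.
\]
If $s_l=H$, then $a_l=m_l$, because $\sigma_H^2=u^3B^{4h-4}\ge m_l^3$. In both cases, $S_{u,X,\pi}$ meets $C$ with probability at most $a_l$.

A set that meets a cell also meets its ancestors. Moreover, $\Pr(S_u\neq\emptyset)\le\min(1,Nu)\le\lambda_u$. By \eqref{aq}, the set $S_{u,X,\pi}$ therefore meets each node of level $s$ with probability at most $q_s$. Lemma \ref{l:branch} gives
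\[
\E[g_u(S_{u,X,\pi})]\le(H+2)\,\lambda_u\,\E[g_u(T)]\le(H+2)\int G\,d\mu_{u,X,\pi},
\]
where the last step uses $Y_i=u/B$ for $i\in T$. Also,
\[
\E[g_u(S_u)\one_{\mathcal B}]\le u\,g_u([N])=\int G\,d\nu_u.
\]
Outside $\mathcal B$, the sets $S_{u,X,\pi}$ partition $S_u$. By subadditivity and \eqref{layers}, $\E[G(\bm W)]\le(H+2)\int G\,d\mu$. Taking the supremum over $\bm W$,
\begin{equation}\label{dominate}
\rho^*(g)\le(H+2)\int G\,d\mu .
\end{equation}

\medskip
\noindent\textit{Step (5): The distribution and the sampler.}
Apply Lemma \ref{l:complete} to $\mu$, whose coordinates are bounded by $1+2B^h$, and call the resulting vectors $\bm W^*\le\bm V$. By \eqref{three}, $\bm W^*$ satisfies \eqref{lip}, so it defines a distribution $\QQ\in\cP_{\rm rank}$. Put $\tilde\zeta_i=\Psi_i(V_i)$. By \eqref{dominate},
\[
\rho^*(g)\ge\E_\QQ[g(\rxi)]\ge\E[g(\rzeta)]\ge\frac1{8M}\int G\,d\mu\ge\frac{\rho^*(g)}{8(H+2)B^{17}}\ge\frac{\rho^*(g)}{B^{19}}.
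\]
Neither $\QQ$ nor $\rzeta$ depends on $g$.

To sample $\bm V$, number the classes of each threshold from $1$ to at most $B^4$. Select each triple consisting of a threshold, a class number and a profile with probability $\lambda_u/(8M)$, and each $\nu_u$ with probability $u/(8M)$. These probabilities are eventually geometric in the index of the threshold, and $B^{8}$ is bounded by a polynomial in $N$, so the selection takes expected polynomial time. For a selected triple, compute $d_u$ and the cells, draw $T$, and evaluate \eqref{ramp}. An unused class number is treated like the remaining probability in Lemma \ref{l:complete}. All these operations take polynomial time. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}}\\
\textit{Step (1): The instance.}
Put $\Lambda=2^h$, $B=\Lambda^4$ and $u=B^{-3h}$. The variables are the nodes of the complete rooted tree of depth $3h$ in which each internal node has $B^3$ children. There are at most $2B^{9h}=2^{36h^2+1}$ nodes. For $t=0,\ldots,h-1$, \emph{block} $t$ consists of the depths $3t+1$, $3t+2$ and $3t+3$, and we put $z_t=B^{-3t}$. For an edge that enters depth $k$, set $r_{i,j}=1-6\delta_k^2$, with $\delta_k^2$ given in the table below. By \eqref{increments}, its constraint is $\E(W_i-W_j)^2\le\delta_k^2$. All other pairs are unconstrained.

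\begin{center}
\begin{tabular}{cccccc}
\toprule
&&\multicolumn{2}{c}{$a_t=0$}&\multicolumn{2}{c}{$a_t=1$}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}
$k$&$\delta_k^2$&$n_k$&$n_k\delta_k^2$&$n_k$&$n_k\delta_k^2$\\
\midrule
$3t+1$&$z_t^3/B$&$B/z_t$&$z_t^2$&$1/z_t$&$z_t^2/B$\\
$3t+2$&$z_t^3/B^3$&$B/z_t$&$z_t^2/B^2$&$B^3/z_t$&$z_t^2$\\
$3t+3$&$z_t^3/B^5$&$B^3/z_t$&$z_t^2/B^2$&$B^3/z_t$&$z_t^2/B^2$\\
\bottomrule
\end{tabular}
\end{center}

For each word $\bm a=(a_0,\ldots,a_{h-1})\in\{0,1\}^h$, the table also defines numbers $n_1,\ldots,n_{3h}$, and we put $n_0=1$. Note that $n_{3t}=1/z_t$ and $n_{3h}=1/u$, and that every ratio $n_k/n_{k-1}$ is an integer between $1$ and $B^3$. An \emph{$\bm a$-subtree} is a subtree that contains the root and in which each node of depth $k-1$ has exactly $n_k/n_{k-1}$ children. It has $n_k$ nodes at depth $k$. For such a subtree $A$, define the cost
\[
g_A(\bm\xi)=\max_{i\text{ leaf of }A}\one_{F_i(\xi_i)\ge1-u}.
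\]
It belongs to $\cG$. Call a leaf $i$ \emph{extreme} if $W_i\le u$. Then $g_A$ indicates that $A$ has an extreme leaf.

\medskip
\noindent\textit{Step (2): $\rho^*(g_A)\ge1/8$ for every $\bm a$-subtree $A$.}
Choose a leaf $I$ of $A$ uniformly at random. For each node $v$ of the full tree, set $Y_v=1/n_k$, where $k$ is the depth of the last common ancestor of $v$ and $I$. A given node of depth $k$ lies on the path to $I$ with probability at most $1/n_k$. Applying this at the least $k$ with $1/n_k\le x$, when there is one, gives $\Pr(Y_v\le x)\le x$ for all $x>0$.

Let $v$ have depth $k$ and parent $v'$. If $n_k=n_{k-1}$, then $Y_v=Y_{v'}$. Otherwise the two values differ only when $v$ is on the path to $I$, and then by at most $1/n_{k-1}$. In this case
\[
\E(Y_v-Y_{v'})^2\le\frac1{n_kn_{k-1}^2}=\delta_k^2 .
\]
The equality is read from the table in the three cases where $n_k>n_{k-1}$: the first and third rows for $a_t=0$, and the second row for $a_t=1$. Apply Lemma \ref{l:complete} with $M=1$ to the law of $\bm Y$. Since $Y_I=u$, we obtain a feasible distribution under which $A$ has an extreme leaf with probability at least $1/8$.

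\medskip
\noindent\textit{Step (3): An extreme leaf of an $\bm a$-subtree usually determines $\bm a$.}
Fix any $\QQ\in\cP_{\rm rank}$, with tail ranks $\bm W$. Assign to each leaf $i$ of the full tree a random \emph{type} $\bm b(i)\in\{0,1\}^h$, as follows. Set $b_t(i)=1$ if the ancestor of $i$ at depth $3t+1$ has tail rank greater than $z_t/\Lambda$, and $b_t(i)=0$ otherwise. The type does not refer to any subtree.

Fix an $\bm a$-subtree $A$, and consider two conditions.
\texitem{(i)} For each $t$ with $a_t=1$, every node of $A$ at depth $3t+1$ has tail rank greater than $z_t/\Lambda$.
\texitem{(ii)} For each $k$, the tail ranks at the two ends of every edge of $A$ entering depth $k$ differ by at most $\Lambda\sqrt{n_k}\,\delta_k$.

\smallskip\noindent
For a given $t$, condition (i) involves $1/z_t$ nodes and fails with probability at most $1/\Lambda$. For a given $k$, condition (ii) fails with probability at most $1/\Lambda^2$, by Markov's inequality and a union bound. So both hold with probability at least $1-4h/\Lambda$.

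Suppose that they hold and that $i$ is an extreme leaf of $A$. If $a_t=1$, then $b_t(i)=1$ by (i). If $a_t=0$, the table gives $\sqrt{n_k}\,\delta_k\le z_t/B$ for all $k>3t+1$; in later blocks the bound is $z_t/B^3$ or smaller. By (ii), the ancestor of $i$ at depth $3t+1$ has tail rank at most
\[
u+\frac{3h\Lambda z_t}B\le\frac{(3h+1)\Lambda z_t}{B}\le\frac{z_t}\Lambda,
\]
since $u\le z_t/B$ and $3h+1\le\Lambda^2$. Thus $b_t(i)=0$, and we conclude that $\bm b(i)=\bm a$. It follows that
\begin{equation}\label{types}
\E_\QQ[g_A(\rxi)]\le\frac{4h}\Lambda+\sum_{i\text{ leaf of }A}\QQ\big(W_i\le u,\ \bm b(i)=\bm a\big).
\end{equation}

\medskip
\noindent\textit{Step (4): Averaging.}
Choose $\bm a$ uniformly from $\{0,1\}^h$, and then choose an $\bm a$-subtree $A$ uniformly. Let $L$ be the number of leaves of the full tree. By symmetry, each leaf belongs to $A$ with probability $1/(uL)$, whatever the value of $\bm a$. The average of the sum in \eqref{types} is therefore
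\[
2^{-h}\,\frac1{uL}\sum_{i\text{ leaf}}\ \sum_{\bm a}\QQ\big(W_i\le u,\ \bm b(i)=\bm a\big)=2^{-h}.
\]
Hence some $A$ has $\E_\QQ[g_A(\rxi)]\le(4h+1)2^{-h}$, while $\rho^*(g_A)\ge1/8$ by Step (2). This proves the lower bound. The last assertion follows by taking the largest admissible $h$ and using Theorem \ref{thm:upper}. \qed

\subsection*{Appendix B: Review of the tools used}
\begin{fact}[Diminishing returns]\label{f:sub}
Let $g\in\cG$. For fixed $\bm c$, the difference $g(\bm a\vee\bm c)-g(\bm a)$ is nonincreasing in $\bm a$. Also, $g(\bm a\vee\bm b)\le g(\bm a)+g(\bm b)$.
\end{fact}
For $\bm a\le\bm b$, submodularity applied to $\bm a\vee\bm c$ and $\bm b$, followed by monotonicity, gives $g(\bm a\vee\bm c)+g(\bm b)\ge g(\bm b\vee\bm c)+g(\bm a)$. The second statement uses nonnegativity.

\begin{fact}[Correlation gap \cite{ccpv,adsy}]\label{f:gap}
Let $\bm Z$ have independent coordinates and the same marginals as $\rxi$. Then $\E[g(\rxi)]\le2\,\E[g(\bm Z)]$ for all $g\in\cG$.
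\end{fact}
We do not need the sharp constant, and the constant $2$ has a short standard proof. Take $\bm Z$ independent of $\rxi$. Let $\bm Z^i$ agree with $\bm Z$ in the first $i$ coordinates and be zero in the others, and let $\bm e_i$ be the $i$th unit vector. By Fact \ref{f:sub},
\[
g(\rxi)\le g(\bm Z\vee\rxi)\le g(\bm Z)+\sum_{i}\big[g(\bm Z^{i-1}\vee\tilde\xi_i\bm e_i)-g(\bm Z^{i-1})\big].
\]
The $i$th summand has the law of $g(\bm Z^i)-g(\bm Z^{i-1})$, and these differences telescope.

\begin{fact}[Comonotonicity \cite{tchen}]\label{f:com}
Among the distributions with given marginal distribution functions $\Phi_1,\ldots,\Phi_N$, the law of $(\Phi_1^{-1}(U),\ldots,\Phi_N^{-1}(U))$, with $U$ uniform on $[0,1]$, minimizes the expectation of every continuous submodular function on a product of compact subsets of $\R$ that contains the support.
\end{fact}

\begin{fact}[Random trees \cite{frt,gupta}]\label{f:frt}
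Given a pseudometric $d$ on $n\ge2$ points, one can sample in polynomial time a weighted tree on the same points whose path metric $d'$ satisfies $d'\ge d$ always and $\E[d'(i,j)]\le\alpha\,d(i,j)$ for all $i,j$, where $\alpha=O(\log n)$.
\end{fact}
The trees in \cite{frt} have additional vertices, which can be removed at a constant loss by \cite{gupta}. Points at distance zero are joined by edges of length zero.

\begin{fact}[Expanders \cite{bollobas}]\label{f:exp}
There is $c_0>0$ such that, for every sufficiently large even $n$, some $3$-regular graph on $n$ vertices has at least $c_0|S|$ edges leaving each vertex set $S$ with $|S|\le n/2$.
\end{fact}

\end{document}
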